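# Exact Equalized Odds for Risk Scores: Distribution-Free Guarantees and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score satisfies equalized odds if it is independent of the sensitive feature given the outcome. For a real-valued score this imposes infinitely many constraints, so fair learning methods usually equalize only conditional means, and only approximately. We show that for two groups the full criterion can be met exactly, at every sample size and under every distribution. Our score is randomized and uses the sensitive feature. As in conformal prediction, the probabilities in the guarantee include the draw of the training sample.

For a binary outcome and $n$ records per group and label, every threshold of our score comes within $O(n^{-1/2}\log n)$ of the best fair thresholding of a given benchmark. This needs no distributional assumptions. The rate is $n^{-1/2}$, which is optimal, if the benchmark is bounded away from uninformative. For $L$ labels with known proportions and a benchmark with a well-conditioned confusion matrix, the minimax price of exactness in squared error is of order $n^{-2/(L+2)}$, beyond a multiple of the benchmark's own unfairness. The guarantees extend to counterfactual outcomes when the propensity score is known and the usual identification conditions hold.

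## 1 Introduction

A risk score is often handed to several decision makers, each of whom applies a threshold of their own. All of the resulting classifiers have equal error rates across groups only if the whole distribution of the score, given the outcome, is the same in each group. This is equalized odds in its full form (Hardt et al., 2016).

Mishler and Kennedy (2021) introduced FADE, a framework that improves a benchmark score by combining it linearly with other predictors, for observable or counterfactual outcomes. They note the difficulty of attaining conditional independence with a continuous score, and they constrain finitely many differences of conditional means instead. Their excess risk and excess unfairness are both $O_{\mathbb P}(n^{-1/2})$. This leaves open whether the criterion that those means stand in for can be attained, and at what cost.

A rough calculation suggests that the cost is high. Rounding a score to $k$ values adds about $k^{-2}$ to its squared error. Cancelling the sampling error of each value separately adds about $\sqrt{k/n}$. The best compromise is $n^{-2/5}$ for a binary outcome, and $n^{-2/(L+3)}$ for $L$ labels.

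We show that this calculation is too pessimistic. Sampling error changes a table of frequencies a great deal, but for a suitably binned score it adds very little apparent information about the outcome. Almost all of the error in one fold of data can therefore be cancelled by relabelling scores in the next fold. A small signed ensemble then removes the remainder exactly.

Our results concern two groups and randomized scores that use the sensitive feature.

- **Exactness.** The learned score is conditionally independent of the sensitive feature for every distribution and sample size, with probability taken over the training sample as well as the new individual (Theorem 1).
- **Binary outcomes.** One score is near-optimal among fair thresholdings of the benchmark, for all misclassification costs at once. The regret is $O(n^{-1/2}\log n)$ for every distribution, and $O(n^{-1/2})$ for informative benchmarks (Theorem 2).
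- **More labels.** With $L$ labels in known proportions and a well-conditioned confusion matrix, the squared error exceeds the benchmark's by $O(u+n^{-2/(L+2)})$. Here $u$ is the benchmark's unfairness in total variation (Theorem 3).
- **Optimality.** The rates $n^{-1/2}$ and $n^{-2/(L+2)}$ cannot be improved. For $L\ge3$ the conditioning assumption cannot be dropped (Theorem 4).

Section 2 reviews related work, Section 3 defines the problem, and Section 4 treats counterfactual outcomes. Section 5 gives the procedure and the theorems, and Section 6 concludes. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Ways of achieving equalized odds

Hardt et al. (2016) showed that, for a known distribution, the fair operating points obtainable by thresholding a score form the intersection of the groups' ROC hulls. Woodworth et al. (2017) and Agarwal et al. (2018) learn classifiers whose disparity is of order $n^{-1/2}$. Li et al. (2022) and Hou and Zhang (2024) keep a classifier's disparity below a positive tolerance with high probability, without distributional assumptions. Romano et al. (2020) target the full criterion approximately, through a penalty.

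For counterfactual outcomes, Mishler et al. (2021) post-process a binary classifier, and FADE controls conditional means. Both guarantees are asymptotic. Unlike ours, they allow estimated propensity scores.

### 2.2 Exact guarantees from finite samples

The closest earlier result is the rank-based post-processing of Chzhen and Schreuder (2022). It gives a real-valued prediction exact demographic parity in the same sense as ours, by the argument that underlies conformal prediction (Vovk et al., 2005). Ranks can fix the law of a score under one distribution per group. Equalized odds requires a single map to fix it under several distributions at once, because the outcome is unknown at prediction time.

### 2.3 Borrowed tools

We use the comparison of experiments of Blackwell (1953) and Le Cam (1964), and the chord-cutting construction of Chacon and Walsh (1976). Correcting each fold with the next resembles re-solving in revenue management (Jasin and Kumar, 2012) and the successive bias corrections of Robins et al. (2008). Dereziński and Mahoney (2019) used determinants to remove the bias of a matrix inverse. Dughmi et al. (2017) enforced incentive constraints exactly using a random number of samples.

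## 3 Setup and estimands

The covariates $W$ contain a sensitive feature $A\in\{0,1\}$ and a benchmark score $S$. The target $\tilde Y$ takes $L\ge2$ values. It is either an observed outcome $Y$ or the potential outcome $Y^0$ under the decision $D=0$.

A *cell* is a pair $(a,y)$, and each cell has positive probability. The training data are $n$ independent draws of $W$ from each cell. Section 4 shows how to obtain such data from an iid sample. A *learner* maps the data to a randomized rule, which gives a score $T$ to a new individual on the basis of $W$.

### 3.1 Fairness

**Definition 1 (Exact fairness).** A learner is *exactly fair* if, for every distribution, label $y$ and measurable set $B$,
$$
\mathbb P(T\in B\mid A=0,\tilde Y=y)=\mathbb P(T\in B\mid A=1,\tilde Y=y).
$$
The probability is over the training data, the new individual and all randomization.

Any fixed function of an exactly fair score is exactly fair.

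### 3.2 Accuracy for binary outcomes

Let $\tilde Y\in\{0,1\}$ and let $S$ be real-valued. For a cost $c\in[0,1]$, define
$$
\mathrm{Loss}_c(T)=c\,\mathbb P(T>c\mid\tilde Y=0)+(1-c)\,\mathbb P(T\le c\mid \tilde Y=1).
$$
Let $\mathcal R_a$ be the closed convex hull of the (false positive, true positive) rates in group $a$ of the rules $1\{S>s\}$, $s\in[-\infty,\infty]$. The estimand is the fair frontier
$$
\mathrm{Loss}^*_c=\min\{c\alpha+(1-c)(1-\beta):(\alpha,\beta)\in\mathcal R_0\cap\mathcal R_1\}.
$$
If $S$ orders each group by $\mathbb P(\tilde Y=1\mid W)$, the Neyman–Pearson lemma shows that this is the least loss of any fair classifier based on $W$. The informativeness of $S$ is measured by
$$
J=\max_a\sup_s\{\mathbb P(S>s\mid A=a,\tilde Y=1)-\mathbb P(S>s\mid A=a,\tilde Y=0)\}.
$$

### 3.3 Accuracy for $L$ labels

Here the labels are $1,\dots,L$, and scores lie in the probability simplex with vertices $e_1,\dots,e_L$. The risk is $\mathrm{Risk}(T)=\mathbb E\|T-e_{\tilde Y}\|_2^2$. The benchmark's unfairness is
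$$
u=\max_y \mathrm{TV}\{\mathrm{Law}(S\mid A=0,\tilde Y=y),\ \mathrm{Law}(S\mid A=1,\tilde Y=y)\}.
$$
Its *confusion matrix* $G$ has rows $\mathbb E[S^\top\mid A=1,\tilde Y=y]$.

## 4 Identification

**Assumption 1 (Counterfactual setting only).** We have $Y=Y^0$ whenever $D=0$, and $Y^0$ is independent of $D$ given $W$. The propensity $\pi(W)=\mathbb P(D=1\mid W)$ is known and is at most $1-\gamma$, for a known $\gamma>0$.

In the counterfactual setting, discard the records with $D=1$, and keep each other record with probability $\gamma/(1-\pi(W))$. In the observable setting, keep every record and put $\gamma=1$.

**Proposition 1.** Start from $n_0$ iid records, with Assumption 1 in the counterfactual setting. Let $n$ be the least number of kept records in a cell. Given $n$, the first $n$ kept records of each cell are distributed as in Section 3. If every cell has probability at least $p$, then $n\ge\gamma pn_0/2$ with probability at least $1-2Le^{-\gamma pn_0/8}$.

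The results below hold for each $n$, so exact fairness carries over to iid data in both settings.

## 5 Estimation

### 5.1 The procedure

An *experiment* is a matrix whose $L$ rows are probability vectors, and a *kernel* is a row-stochastic matrix. If $Q$ is an experiment and $K$ is a kernel, then $QK$ is a *garbling* of $Q$. We write $\|\cdot\|$ for the sum of absolute entries, so that $\|EK\|\le\|E\|$ for every matrix $E$.

Put $m=\lfloor n/(L+3)\rfloor$ and $N=\lceil\log_2m\rceil$. A *round* is one record from each cell. The first $2m$ rounds form a pilot sample, which is used to choose a *design*:

- for each group, a possibly randomized assignment of individuals to finitely many bins, and a reference experiment $Q_a$ on those bins;
- a target experiment $Q^*$ on symbols $1,\dots,k$ that is a garbling of both $Q_0$ and $Q_1$;
- $L$ repair functions $f_i(W)\in[-1,1]$ that vanish on group 0, and a scale $\rho\in(0,1]$;
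- fold sizes $m_1,\dots,m_N\ge1$ with sum at most $m$;
- a score value for each symbol and for an extra symbol $\varnothing$.

Randomness used in binning is treated as part of $W$. Steps 1 and 2 share $m$ further rounds, and Step 3 uses another $Lm$.

**Step 1 (Feedback).** Put $x_{a,1}=0$. For $l=1,\dots,N$, let $\hat P_{a,l}$ be the empirical experiment of group $a$ in fold $l$, and set
$$
K_{a,l}\in\arg\min_K\|Q_aK-(Q^*-x_{a,l})\|,\qquad x_{a,l+1}=2(\hat P_{a,l}-Q_a)K_{a,l}.
$$

**Step 2 (Accumulation).** Start with $w=0$, $\hat K_a=0$ and $R_a=0$, and pass through the same rounds in order. A round of fold $l$ has weight $\omega_l=2^{-l}/m_l$. Let $X_a$ be the experiment whose row $y$ indicates the bin of that round's record from cell $(a,y)$. The round makes the updates
$$
w\leftarrow w+\omega_l,\qquad \hat K_a\leftarrow\hat K_a+\omega_lK_{a,l},\qquad R_a\leftarrow R_a+\omega_l(X_aK_{a,l}-Q^*).
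$$
Stop before a round if $\|R_0\|+\|R_1\|+4L\omega_l>\rho(1-w-\omega_l)/(2L)$.

**Step 3 (Repair).** Put $\epsilon=1/(2Lk)$ and $\zeta=L/(m\rho)$. Give each $f_i$ its own $m$ rounds. Let $B_i(s)\in\mathbb R^L$ have as entry $y$ the sum of $f_i/(m\rho)$ over the first $s$ of these records from cell $(1,y)$. Stop at the first $s\ge0$ for which
$$
s=m,\quad\text{or}\quad\|B_i(s)\|+\zeta>1,\quad\text{or}\quad\|B_i(s)-(s/m)e_i\|+\zeta>s/m+\epsilon .
$$
At that $s$, put $w_i=s/m$ and let $B_i=B_i(s)$ be column $i$ of a matrix $B$.

**Step 4 (Output).** Put
$$
\Delta=\det B,\qquad V=\rho^{-1}\operatorname{diag}(w_i)\operatorname{adj}(B)(R_1-R_0),\qquad \mu_j=\max(-\Delta,0)+\sum_i|V_{ij}|.
$$
An individual in group $a$ and bin $b$ receives symbol $j$ with probability
$$
\Delta\,\hat K_a(b,j)-\sum_iV_{ij}f_i(W)+\mu_j, \tag{1}
$$
and receives $\varnothing$ otherwise. The score $T$ is the value of the symbol.

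Like a FADE predictor, (1) is a linear ensemble with signed weights. Steps 1–4 require $2N$ linear programs and some elementary matrix algebra.

**Theorem 1 (Exactness).** For every design, (1) defines a valid randomized rule on every dataset, and the resulting learner is exactly fair.

The design affects only accuracy. In the designs below, the learner returns a constant score if $n$ is below a fixed constant or if the pilot gives $\rho=0$.

### 5.2 Binary outcomes

The bins are arcs of each group's empirical ROC hull, chosen so that each arc bends by about a prescribed amount. The target lies slightly below both hulls. Appendix D gives the details.

**Theorem 2 (Regret at all thresholds).** Let $L=2$ and $n\ge2$.

(a) There are an exactly fair learner and an absolute constant $C$ such that, for every distribution,
$$
\sup_{c\in[0,1]}\{\mathrm{Loss}_c(T)-\mathrm{Loss}^*_c\}\le \frac{C\log n}{\sqrt n}.
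$$
With probability at least $1-C/n$, the fitted rule also satisfies
$$
\max_y\sup_c\big|\mathbb P(T>c\mid A=0,\tilde Y=y,\text{data})-\mathbb P(T>c\mid A=1,\tilde Y=y,\text{data})\big|\le \frac{C\log n}{\sqrt n}.
$$

(b) There is an exactly fair learner such that, whenever $J\ge\sigma>0$,
$$
\sup_{c\in[0,1]}\{\mathrm{Loss}_c(T)-\mathrm{Loss}^*_c\}\le C_\sigma/\sqrt n .
$$

The second bound in (a) shows that this learner does not achieve exactness by averaging large disparities of opposite signs.

**Corollary 1 (Mean squared error).** Let $p=\mathbb P(\tilde Y=1)$ and $T'=pT/\{pT+(1-p)(1-T)\}$. Compare $T'$ with any $[0,1]$-valued score that satisfies equalized odds and is a stochastically increasing transformation of $S$ within each group. The excess mean squared error of $T'$ is at most twice the regret bound of Theorem 2, under the same conditions. If $S$ orders each group by $\mathbb P(\tilde Y=1\mid W)$, the comparison extends to all scores based on $W$ that satisfy equalized odds.

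### 5.3 Outcomes with $L$ labels

**Theorem 3 (Price of exactness).** Let $L\ge2$, and suppose the label proportions $p_y>0$ are known. There is an exactly fair learner such that, whenever the least singular value of $G$ is at least $\sigma>0$,
$$
\mathrm{Risk}(T)\le\mathrm{Risk}(S)+C\big(u+n^{-2/(L+2)}\big).
$$
The constant depends only on $L$, $\sigma$ and $\min_yp_y$.

### 5.4 Lower bounds

**Theorem 4 (Optimality).** Take $W=(A,S)$. The following hold for every exactly fair learner, with constants that do not depend on the learner.

(a) For $L=2$ and $n\ge1$, some distribution with $J=1/2$ has $\mathrm{Loss}_{2/3}(T)-\mathrm{Loss}^*_{2/3}\ge 1/(C\sqrt n)$.

(b) Fix $L\ge2$ and $\Lambda\ge0$. For all large $n$, some distribution with equally likely cells, and with least singular value of $G$ at least $1/4$, has
$$
\mathrm{Risk}(T)\ge\mathrm{Risk}(S)+\Lambda u+n^{-2/(L+2)}/C_{L,\Lambda}.
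$$

(c) For $L\ge3$ there is a distribution with $u=0$ and singular $G$ under which $\mathrm{Risk}(T)\ge\mathrm{Risk}(S)+1/C_L$ for every $n$.

## 6 Conclusion

For binary outcomes, full equalized odds can be imposed exactly at essentially the root-$n$ rate that FADE obtains for approximate equality of means. With more labels the price of exactness has exponent $2/(L+2)$, so the root-$n$ rate is special to binary outcomes.

Three limitations remain. We treat two groups. Theorem 3 compares the score with the benchmark, and we do not determine the rate for learning the best fair score when $L\ge3$. Finally, our counterfactual guarantee needs known propensities, and we have not proved a doubly robust version.

## Appendix A. Proof preliminaries

The constant $C$ may change from line to line, and $\lesssim$ hides such a constant. All minimizers are chosen by fixed measurable rules. We use four standard facts.

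**(F1)** The empirical distribution function of $s$ iid draws has uniform error above $t$ with probability at most $2e^{-2st^2}$ (Massart, 1990).

**(F2)** Let $H_s$ be the partial sums of iid centered variables lying in an interval of length 2. For $\alpha,\beta>0$, $\mathbb P(\exists s:H_s\ge\alpha s+\beta)\le e^{-2\alpha\beta}$. This is the maximal inequality for the supermartingale $\exp(2\alpha H_s-2\alpha^2s)$.

**(F3)** We have $|\det B|\le\prod_i\|B_i\|$. Hence, if all columns of $B$ and $B'$ have norm at most 1, then $|\det B-\det B'|\le\sum_i\|B_i-B_i'\|$.

**(F4)** Let $\mathcal V(g)$ be the supremum of $\sum_j|g(t_j)-g(t_{j-1})|^4$ over increasing sequences. A càdlàg martingale $H$ on $[0,1/2]$ with $H_0=0$ satisfies $\mathbb E\mathcal V(H)\le C\,\mathbb EH_{1/2}^4$ (Lépingle, 1976).

It follows that the error of an empirical distribution function $\hat F$ of $m$ draws has $\mathbb E\mathcal V\lesssim m^{-2}$. For uniform draws, apply the inequality to $(\hat F(t)-t)/(1-t)$, multiply by $1-t$, and treat $[1/2,1]$ by symmetry. Other laws follow by a time change.

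## Appendix B. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Given $(W,\tilde Y)$, a record is kept with probability $\gamma$, and a kept record has $Y=\tilde Y$. Condition on which records are kept and on their cells. The kept covariates are then independent draws from their cell laws. The bound on $n$ is a Chernoff bound. ∎

**Proof of Theorem 1.** *Validity.* One round changes $\|R_0\|+\|R_1\|$ by at most $4L\omega_l$, and changes $B_i(s)$ by at most $\zeta$ in norm. The stopping rules therefore ensure
$$
\|R_0\|+\|R_1\|\le\frac{\rho(1-w)}{2L},\qquad\|B_i\|\le1,\qquad\|B_i-w_ie_i\|\le w_i+\epsilon. \tag{2}
$$
By Cramer's rule and (F3), $|\Delta|\le1$ and $\|V\|\le L\|R_1-R_0\|/\rho\le(1-w)/2$.

A matrix $B'$ with $\|B_i'-w_ie_i\|\le w_i$ for all $i$ has nonnegative determinant. Indeed, $B'=(I+H)\operatorname{diag}(w_i)$, where the columns of $H$ have norm at most 1, and $I+tH$ is invertible for $0\le t<1$. Moving each $B_i$ toward $w_ie_i$ by at most $\epsilon$ produces such a matrix. So (F3) gives $\Delta\ge-L\epsilon=-1/(2k)$.

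The choice of $\mu_j$ makes (1) nonnegative. The rows of $R_a$, and hence those of $V$, sum to zero. So the sum of (1) over $j$ is
$$
\Delta w+k\max(-\Delta,0)+\|V\|\le1 .
$$
This sum does not depend on the individual.

*Fairness.* Condition on the pilot. Let $P_a$ be the true experiment on the bins of group $a$, and let $M$ have entries $M_{yi}=\mathbb E[f_i\mid A=1,\tilde Y=y]$. Whether a round is used, and with which kernel, is decided before that round is seen. Hence
$$
\mathbb E[P_a\hat K_a]=\mathbb E[w]\,Q^*+\mathbb ER_a,\qquad\mathbb EB=\rho^{-1}M\operatorname{diag}(\mathbb Ew_i). \tag{3}
$$
The pairs $(w_i,B_i)$ are independent of each other and of Steps 1–2. The determinant is multilinear in the columns. Row $i$ of the adjugate is multilinear in the columns other than $i$. Thus $\mathbb E\Delta=\det\mathbb EB$, and
$$
M\,\mathbb EV=(\mathbb EB)\operatorname{adj}(\mathbb EB)\,\mathbb E[R_1-R_0]=\mathbb E\Delta\cdot\mathbb E[R_1-R_0].
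$$
The terms $\mu_j$ are common to both groups. The difference between the groups' conditional laws of the symbol is therefore
$$
\mathbb E\Delta\cdot\mathbb E[P_1\hat K_1-P_0\hat K_0]-M\,\mathbb EV=0 .\qquad∎
$$

## Appendix C. Accuracy of the procedure

Step 1 is defined for all folds, whether or not Step 2 stops early. Put
$$
z_{a,l}=Q_aK_{a,l}-Q^*+x_{a,l},\qquad Z=\sum_{a,l}2^{-l}\|z_{a,l}\|,\qquad \kappa=\max_i\|M_i/\rho-e_i\|,
$$
where $M_i$ is column $i$ of $M$. Let $E_{a,l}(s)$ be the sum of $(X_a-Q_a)/m_l$ over the first $s$ rounds of fold $l$, and let $E_{a,l}=\hat P_{a,l}-Q_a$. Let $\mathcal O$ be the event that $\|E_{a,l}(s)\|+L/m_l>\rho/(32L)$ for some $a,l,s$.

**Lemma 1 (Law of the output).** Condition on a pilot with $\kappa\le1/4$, and put
$$
\xi=2^{-N}+\mathbb E\min(1,Z/\rho)+\mathbb P(\mathcal O)+\exp\{-\rho^2m/(8L^3k)\}.
$$
The probabilities of the symbols $1,\dots,k$ given the label form a matrix $\lambda Q^*+\Xi$, where
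$$
\|\Xi\|\le C_L\,\xi,\qquad0\le1-\lambda\le C_L\{\xi+\kappa+1/(\rho\sqrt m)\}.
$$

*Proof.* Consider Step 2 first, and drop the group index. A completed fold $l$ adds $2^{-l}(z_l-x_l)+2^{-l-1}x_{l+1}$ to $R$. These contributions telescope. After $s$ rounds of fold $l$,
$$
R=\sum_{i<l}2^{-i}z_i+2^{-l}\Big\{\frac s{m_l}z_l+\Big(1-\frac s{m_l}\Big)x_l+E_l(s)K_l\Big\}.
$$
Outside $\mathcal O$, this gives $\|R_0\|+\|R_1\|+4L\omega_l\le Z+2^{-l}\rho/(4L)$. Before any round of fold $l$ we have $1-w-\omega_l\ge2^{-l}$. An early stop therefore forces $1-w-\omega_l\le4LZ/\rho$, and so $1-w\le8LZ/\rho$. Without an early stop, $1-w=2^{-N}$. Hence $\mathbb E[1-w]\lesssim\xi$.

Now consider Step 3. We may assume $\zeta\le\epsilon/2$, since otherwise $\rho^2m/k\le4L^2$ and the lemma is trivial. Put $H_i(s)=m\rho B_i(s)-sM_i$. Let $\mathcal G$ be the event that $\|H_i(s)\|\le\rho(s/4+m\epsilon/2)$ for all $i,s$. Applying (F2) to each coordinate gives $\mathbb P(\mathcal G^c)\le2L^2\xi$.

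On $\mathcal G$ we have $\|B_i(s)-(s/m)e_i\|\le s/(2m)+\epsilon/2$, so the third stopping condition never holds. Thus either $w_i=1$ or $\|B_i\|>1-\zeta$. In both cases $w_i\ge1/2$, which gives $\|B_i-w_ie_i\|\le w_i$ and hence $\Delta\ge0$. In both cases we also have $1-w_i\le\|B_i-w_ie_i\|+\zeta$, so
$$
\|B_i-e_i\|\le2\kappa+2\max_s\|H_i(s)\|/(m\rho)+\zeta .
$$
By (F3) and Doob's inequality, $\mathbb E[1-\Delta]\lesssim\xi+\kappa+1/(\rho\sqrt m)$.

By Theorem 1 we may compute the law in group 0. There (1) and (3) give $\lambda=\mathbb E\Delta\,\mathbb Ew$ and $\Xi_{yj}=\mathbb E\Delta\,\mathbb E(R_0)_{yj}+\mathbb E\mu_j$. The claims follow from (2) and the bound $2\sum_j\mu_j\le1\{\Delta<0\}+1-w$. ∎

For a matrix $H$ of the same shape as $Q$, define the *deficiency* $\operatorname{def}(Q,H)=\min_K\|QK-H\|$. The next lemma is the central step. It bounds what the feedback fails to cancel by the deficiency of the sampling error, which can be far smaller than its norm.

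**Lemma 2 (Feedback).** Let $r_{a,l}=\max_\pm\operatorname{def}(Q_a,Q_a\pm6E_{a,l})$. On every dataset, $Z\le\frac14\sum_{a,l}2^{-l}r_{a,l}$.

*Proof.* Drop the group index. Let $\mathcal C$ be the convex set of garblings of $Q$ on $k$ symbols. It contains $Q^*$. Put $d_l=\max_\pm\operatorname{dist}(Q^*\pm x_l,\mathcal C)$, so that $d_1=0$ and $\|z_l\|\le d_l$. By the definitions of $z_l$ and $x_{l+1}$,
$$
3(Q^*\pm x_{l+1})=(Q\pm6E_l)K_l+(Q^*+x_l)+Q^*-z_l .
$$
The first three terms on the right are within $r_l$, $d_l$ and $0$ of $\mathcal C$. Convexity gives $3d_{l+1}\le r_l+2d_l$. Multiplying by $2^{-l}$ and summing gives $\sum_l2^{-l}d_l\le\frac14\sum_l2^{-l}r_l$. ∎

Let $\Phi$ be the class of functions $\varphi(x)=\max_j\langle g_j,x\rangle$ with finitely many $g_j\in[-1,1]^L$. Write the norm as a maximum over matrices with entries in $[-1,1]$, and exchange the minimum and maximum. This gives
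$$
\operatorname{def}(Q,H)\le\sup_{\varphi\in\Phi}\sum_j\{\varphi(H_j)-\varphi(Q_j)\}, \tag{4}
$$
where $H_j$ and $Q_j$ are columns.

## Appendix D. Proof of Theorem 2

### D.1 Polygons

Represent the rates $(\alpha,\beta)$ by the position $v=(\alpha+\beta)/2$ and the height $\beta-\alpha$. An ROC hull then has a concave, 2-Lipschitz upper boundary $F$ on $[0,1]$, with $F(0)=F(1)=0$. The loss at a boundary point is $1-c+(2c-1)v-F(v)/2$.

A column $(q_0,q_1)$ of an experiment is an edge with width $\tau=(q_0+q_1)/2$ and slope $\theta=(q_1-q_0)/\tau$. We identify an experiment whose slopes decrease with the resulting polygon. Given an individual's bin, draw a position $U$ uniformly under that bin's edge. Then $U$ has distribution function $v+F(v)/2$ under label 1 and $v-F(v)/2$ under label 0.

Write $|E|_*=\max_j\|E_1+\dots+E_j\|$. Call a kernel *monotone* if its rows are stochastically increasing. Summation by parts shows that $|EK|_*\le|E|_*$ for monotone $K$.

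For $0<\delta\le1$, call a polygon *$\delta$-separated* if consecutive edges satisfy
$$
\theta_j-\theta_{j+1}\ge\delta/\tau_j+\delta/\tau_{j+1}.
$$
Equivalently, each interior vertex is at least $\delta$ above the chord of its neighbours.

**Lemma 3.** Let $F$ be the polygon of an experiment.

(i) Every concave polygon $F'\le F$ that vanishes at 0 and 1 is a garbling of $F$ by a monotone kernel.

(ii) Some $\delta$-separated polygon is inscribed in $F$ and lies within $2\delta$ of it.

(iii) If $F$ is $\delta$-separated, it has at most $\min(1+2\max F/\delta,\ 2/\sqrt\delta)$ edges. Changing each column by at most $\delta/8$ in norm keeps the widths positive and the slopes decreasing.

*Proof.* (i) Take the lines through the edges of $F'$ in turn. Each is nonnegative at 0 and 1. If $U$ lies in the interval where the current polygon exceeds the line, redraw it uniformly on that interval. This replaces the polygon by its minimum with the line. At the end, report the edge of $F'$ above $U$. Every step is stochastically monotone.

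(ii) Starting from 0, cut $F$ each time its largest gap above the chord from the previous cut reaches $\delta$. On an arc with gap at least $\delta$, width $\tau$ and chord slope $\theta$, the slope of $F$ starts at $\theta+\delta/\tau$ or more and ends at $\theta-\delta/\tau$ or less. So every cut is separated except possibly the last. If the last is not, delete it. The merged arc then has gap between $\delta$ and $2\delta$.

(iii) The claim is clear for a single edge, so suppose there are at least two. The open intervals $\theta_j\pm\delta/\tau_j$ are disjoint, so all edges but one rise or fall by at least $\delta$. This gives the first count. Also $\sum_j\delta/\tau_j\le4$. This gives the second count by Cauchy–Schwarz, and shows that $\tau_j\ge\delta/4$. A change of $\delta/8$ then alters the width by at most $\tau_j/4$ and the slope by at most $\delta/(3\tau_j)$. ∎

### D.2 The design

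Form each group's empirical ROC hull from $m$ pilot rounds. Its edges correspond to intervals of $S$. Let $Q_a$ be the polygon that Lemma 3(ii) inscribes in it, and bin an individual by the arc that contains their position $U$. The probability of falling in the first $j$ bins is a convex combination of the rates of two threshold rules. If $\eta_0$ is the largest uniform error of the four pilot distribution functions, then $|P_a-Q_a|_*\le2\eta_0$.

Apply Lemma 3(ii) to the minimum of the polygons $Q_0$ and $Q_1$, and lower all interior vertices by $\delta/16$. Call the result $Q^*$. We claim that
$$
\text{if $x$ has zero row sums and }|x|_*\le\delta/32,\text{ then $Q^*-x$ is a monotone garbling of each }Q_a. \tag{5}
$$
The lowering and $x$ together change each column by at most $\delta/8$, so the polygon stays concave. The matrix $x$ raises a vertex relative to a 2-Lipschitz function by at most $2|x|_*\le\delta/16$. So the polygon stays below both $Q_a$, and Lemma 3(i) applies.

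In Step 1, choose a monotone minimizer whenever one exists. Give symbol $j$ the value $Q^*_{1j}/(Q^*_{0j}+Q^*_{1j})$, and give $\varnothing$ the value $1/2$.

Let $\rho$ be the larger of the heights of $Q_0$ and $Q_1$, and name the groups so that $Q_1$ attains it. Either $\rho=0$ or $\rho\ge\delta$. In the second case all three polygons have at most $3\rho/\delta$ edges. Let $\chi$ indicate the bins before the peak of $Q_1$, which has rates $(\alpha,\alpha+\rho)$. On group 1 take $f_0=\alpha+\rho-\chi$ and $f_1=\chi-\alpha$. Then $\kappa\le2\eta_0/\rho$.

The polygon $Q^*$ is at most $4\eta_0+5\delta$ below the minimum of the two true hulls. Thresholding at $c$ is optimal under $Q^*$, so its loss $\ell_c$ under $Q^*$ is at most $\mathrm{Loss}^*_c+2\eta_0+3\delta$. This settles the case $\rho=0$. Otherwise, note that the symbol $\varnothing$ incurs loss $\min(c,1-c)\le\ell_c+\rho$. Given a pilot with $\kappa\le1/4$, Lemma 1 yields, for all $c$,
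$$
\mathrm{Loss}_c(T)-\mathrm{Loss}^*_c\le2\eta_0+3\delta+(1-\lambda)\rho+C\|\Xi\|\lesssim\eta_0+\delta+m^{-1/2}+\xi. \tag{6}
$$

### D.3 Part (a)

Take $m_l=\lfloor m/N\rfloor$, $\eta=C_0m^{-1/2}\log m$ and $\delta=1000\eta$. For a large absolute constant $C_0$, (F1) and a union bound show that, with probability at least $1-1/m$,
$$
2\eta_0\le\eta\quad\text{and}\quad|E_{a,l}(s)|_*\le\eta\ \text{ for all }a,l,s.
$$
Work on this event, with $\rho>0$. By induction and (5), each $K_{a,l}$ is monotone, $z_{a,l}=0$, and $|x_{a,l+1}|_*\le2\eta\le\delta/32$. Thus $Z=0$. Also
$$
\|E_{a,l}(s)\|+2/m_l\le6\rho\eta/\delta+2/m_l<\rho/64,
$$
so $\mathcal O$ does not occur. Finally, $\kappa\le1/4$ and $\rho^2m/k\ge m\delta^2/3$. Averaging (6) over the pilot proves the regret bound.

On the same event, $P_aK_{a,l}=Q^*-x_{a,l}+(P_a-Q_a)K_{a,l}$ is within $3\eta$ of $Q^*$ in $|\cdot|_*$, and $\|V\|\le2^{-N}$. The event $T>c$ consists of an initial segment of symbols and possibly $\varnothing$. The terms $\mu_j$ and the probability of $\varnothing$ are common to both groups. So the disparity of the fitted rule is at most $6\eta+2^{-N}$. ∎

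### D.4 Part (b)

Take $\delta=m^{-1/2}$ and $m_l=\lfloor m/(l(l+1))\rfloor$. Constants may depend on $\sigma$. Except with exponentially small probability, $\rho\ge\sigma/2$ and $\kappa\le1/4$. There are at most $2m^{1/4}$ bins and symbols. By (F1), $\mathbb P(\mathcal O)$ and the last term of $\xi$ then contribute $O(1/m)$. It remains to bound $\mathbb EZ$.

We claim that for $\delta$-separated $Q$ and any matrix $E$,
$$
\operatorname{def}(Q,Q+E)\lesssim|E|_*+\delta^{-3}\sum_j\|E_j\|^4. \tag{7}
$$
Let $E'$ be $E$ with its columns of norm above $\delta/8$ set to zero. Then $\|E-E'\|\lesssim\delta^{-3}\sum_j\|E_j\|^4$. Fix $\varphi\in\Phi$ and take subgradients $g_j\in\partial\varphi(Q_j+E_j')$. By convexity,
$$
\sum_j\{\varphi(Q_j+E_j)-\varphi(Q_j)\}\le\|E-E'\|+\sum_j\langle g_j,E_j'\rangle .
$$
By Lemma 3(iii), the columns of $Q+E'$ have positive widths and decreasing slopes. For a subgradient $g$ at a column of slope $\theta$, the numbers $(g^{(1)}-g^{(0)})/2$ and $g^{(0)}+g^{(1)}$ are the slope and intercept of a supporting line of the convex function $\theta\mapsto\varphi(1-\theta/2,1+\theta/2)$. The slope is monotone in $\theta$, and the intercept is monotone on each side of zero. So the sequence $g_j$ has total variation at most $C$. Summation by parts gives $\sum_j\langle g_j,E_j'\rangle\lesssim|E'|_*\le|E|_*+\|E-E'\|$. With (4), this proves (7).

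Now write $E_{a,l}=(\hat P_{a,l}-P_a)+(P_a-Q_a)$. By (F1), $\mathbb E|E_{a,l}|_*\lesssim m_l^{-1/2}$. For the first summand, binomial moments bound the expected sum of fourth powers of the columns by $Cm_l^{-2}$. The columns of the second summand are increments of a linear interpolation of the pilot errors. Interpolation does not increase $\mathcal V$, so (F4) gives the bound $Cm^{-2}$.

Hence $\mathbb Er_{a,l}\lesssim l^4m^{-1/2}$. Lemma 2 gives $\mathbb EZ\lesssim m^{-1/2}$, and (6) completes the proof. ∎

**Proof of Corollary 1.** Any score $T'$ in $[0,1]$ satisfies
$$
\mathbb E(T'-\tilde Y)^2=2\int_0^1\{c\,\mathbb P(T'>c,\tilde Y=0)+(1-c)\,\mathbb P(T'\le c,\tilde Y=1)\}\,dc .
$$
Put $b=c(1-p)+(1-c)p\le1$ and $c'=c(1-p)/b$. For our score, $T'>c$ exactly when $T>c'$, so the integrand is $b\,\mathrm{Loss}_{c'}(T)$. For each comparison score it is at least $b\,\mathrm{Loss}^*_{c'}$. ∎

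## Appendix E. Proof of Theorem 3

Put $d=L-1$. For dyadic $h\le1$, let $\mathcal T_h$ be the set of points of the simplex whose coordinates are multiples of $h$. It has $k\lesssim h^{-d}$ elements.

### E.1 The deficiency of sampling error

**Lemma 4.** Let $P$ be an experiment with columns $P_t$, $t\in\mathcal T_h$. Put
$$
q_t=\|P_t\|,\qquad b_t=P_t-q_tt,\qquad\mathcal E=\sum_{t:\,q_t>0}\|b_t\|^2/q_t .
$$
Let $E$ be a combination, with bounded coefficients, of at most two matrices $\hat P-P$. Each $\hat P$ is an empirical version of $P$ with at least $m'$ draws per row. Then
$$
\mathbb E\sup_{\varphi\in\Phi}\Big|\sum_t\{\varphi(P_t+E_t)-\varphi(P_t)\}\Big|\lesssim\sqrt{\frac{h^{1-d}}{m'}}\Big(1+\frac{\sqrt{\mathcal E+k/m'}}h\Big)+\frac k{m'} .
$$

*Proof.* Fix $\varphi$ and choose $g_t\in\partial\varphi(t)$ for each $t$. Let $\operatorname{osc}_t(s)\le2$ be the supremum of $\|g-g_t\|_\infty$ over $g\in\partial\varphi(x)$ with $\|x-t\|\le s$. We first show that
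$$
\sum_{t\in\mathcal T_h}\operatorname{osc}_t(s)^2\lesssim s\,h^{-d}\qquad(s\ge h). \tag{8}
$$
Let $s'\in[6s,7s]$ be a multiple of $h$. If $s'>1$, then (8) is trivial. Otherwise put $v_i=e_i-e_L$ for $i<L$. The ball of radius $2s$ about $t$ lies in the convex hull of the points $t\pm s'v_i$ and $t\pm s't$. The function $\varphi-\langle g_t,\cdot\rangle$ is convex, nonnegative, and zero on the ray through $t$. Its subgradients on the ball of radius $s$ are bounded by $1/s$ times its maximum on the ball of radius $2s$. So
$$
\operatorname{osc}_t(s)\le s^{-1}\sum_{i<L}\{\varphi(t+s'v_i)+\varphi(t-s'v_i)-2\varphi(t)\}.
$$
Along a lattice line in direction $v_i$, these second differences telescope to at most $4s'^2/h$. There are $O(h^{1-d})$ such lines, which proves (8).

*The linear term.* We bound $\mathbb E\sup_\varphi|\sum_t\langle g_t,E_t\rangle|$ by $C\sqrt{h^{1-d}/m'}$. If $d=1$, the sequence $g_t$ has bounded variation, as in Section D.4, and summation by parts with (F1) suffices.

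If $d\ge2$, let $t^{(s)}\in\mathcal T_s$ be obtained by rounding the first $d$ coordinates of $t$ down, for $s=h,2h,\dots,1$. Write
$$
g_t=g_{t^{(1)}}+\sum_{s<1}(g_{t^{(s)}}-g_{t^{(2s)}}).
$$
For any partition of $\mathcal T_h$ into sets $I$, we have $\mathbb E\sum_I\|\sum_{t\in I}E_t\|^2\lesssim1/m'$. Apply Cauchy–Schwarz, and apply (8) on $\mathcal T_s$ at radius $2ds$. Level $s$ contributes at most $C\sqrt{s^{1-d}/m'}$, and the finest level dominates the sum.

*The remainder.* Columns with $q_t<1/m'$ contribute $O(k/m')$, since $\mathbb E\|E_t\|\lesssim q_t$. For the other columns put $\varrho_t=(\|b_t\|+\|E_t\|)/q_t$. Subgradients of $\varphi$ are unchanged by positive scaling, so
$$
|\varphi(P_t+E_t)-\varphi(P_t)-\langle g_t,E_t\rangle|\le\|E_t\|\operatorname{osc}_t(\varrho_t).
$$
By Cauchy–Schwarz and (8), the columns with $\varrho_t\le h$ contribute $O(\sqrt{h^{1-d}/m'})$ in expectation. For $s=2h,4h,\dots$, the columns with $s/2<\varrho_t\le s$ contribute at most
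$$
C\,(sh^{-d})^{1/2}\,s^{-1}\Big(\sum_t\|E_t\|^2\varrho_t^2\Big)^{1/2}.
$$
When $q_t\ge1/m'$, we have $\mathbb E\|E_t\|^2\lesssim q_t/m'$ and $\mathbb E\|E_t\|^4\lesssim(q_t/m')^2$. The last sum therefore has expectation $O((\mathcal E+k/m')/m')$. Summing over $s$ proves the lemma. ∎

### E.2 The design and its risk

Take dyadic $h\asymp m^{-1/(d+3)}$, so that $\sqrt{h^{1-d}/m}\asymp h^2$ and $k/m\lesssim h^3$. Take $m_l=\lfloor m/(l(l+1))\rfloor$. We may assume that $u$ is below a small constant, since risks are bounded. Let $\mathrm{Risk}_0$ denote risk computed with group 0's conditional laws and the proportions $p_y$. Then $|\mathrm{Risk}_0(S)-\mathrm{Risk}(S)|\le2u$.

*Rounding.* Replace each partial sum $v$ of the coordinates of $S$ by $h\lfloor v/h+U\rfloor$, using a single uniform $U$. The result $S^h\in\mathcal T_h$ has conditional mean $S$. So $\mathrm{Risk}_0(S^h)\le\mathrm{Risk}_0(S)+Ch^2$.

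*Binning.* Let $P'_j$ be the column of probabilities of $S^h=j$ in group 0, and let $\tilde P_j$ be its estimate from $m$ pilot rounds. Round $\tilde P_j/\|\tilde P_j\|$ to a point $t(j)\in\mathcal T_h$, chosen arbitrarily if $\tilde P_j=0$. Use the bin $t(S^h)$ in both groups. Put $q'_j=\|P'_j\|$. Then
$$
\|t(j)-P'_j/q'_j\|\le Ch+2\|\tilde P_j-P'_j\|/q'_j,
$$
and hence
$$
\mathbb E\sum_jq'_j\|t(j)-P'_j/q'_j\|^2\lesssim h^2+k/m\lesssim h^2. \tag{9}
$$
By Jensen's inequality, (9) also bounds $\mathbb E\mathcal E$ for the binned experiment $P_0$.

Give bin $t$ the value $\psi(t)$, where $\psi(t)_y=p_yt_y/\sum_ip_it_i$, and give $\varnothing$ any value in the simplex. The map $\psi$ is Lipschitz, and $\psi(P'_j/q'_j)$ minimizes $\mathrm{Risk}_0$ among functions of $S^h$. By (9), the binned score has expected $\mathrm{Risk}_0$ at most $\mathrm{Risk}(S)+C(u+h^2)$.

*Reference and repair.* Let $Q_0=Q_1=Q^*$ be the empirical version of $P_0$ from the other $m$ pilot rounds. Let $\tilde G$ be the pilot estimate of $G$, and let $\rho$ be its least singular value. Since $\tilde G$ is row-stochastic, $\rho\le1$. On group 1 put $f_i=\rho S^\top\tilde G^{-1}e_i\in[-1,1]$. Then $\kappa\lesssim\|G-\tilde G\|/\rho$. Except with exponentially small probability, $\rho\ge\sigma/2$ and $\kappa\le1/4$. On that event $\kappa$ contributes $O(m^{-1/2})$ in expectation.

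*Risk.* Apply (4), and then apply Lemma 4 to both $Q_0-P_0$ and $Q_0\pm6E_{0,l}-P_0$, conditionally on the bins. This gives $\mathbb Er_{0,l}\lesssim l^2h^2$. A record from group 1 can be coupled with one from group 0 so that their bins differ with probability at most $u$. So $\mathbb Er_{1,l}\lesssim l^2h^2+u$. Lemma 2 then gives $\mathbb EZ\lesssim h^2+u$.

Since $u$ is small, the inequalities of Doob and Chebyshev bound the contribution of $\mathcal O$ by $C\sum_lk/m_l\lesssim h^2$. By Lemma 1, the output experiment is within $C(h^2+u)$ of $Q^*$ in expected norm. Risk is a bounded linear function of the experiment, and $Q^*$ is unbiased for $P_0$ given the bins. Hence $\mathrm{Risk}(T)\le\mathrm{Risk}(S)+C(u+h^2)$, where $h^2\asymp n^{-2/(L+2)}$. ∎

## Appendix F. Proof of Theorem 4

Parts (a) and (b) use one consequence of Cauchy–Schwarz. If three likelihoods satisfy $\mathcal L_1\le C\sqrt{\mathcal L_0\mathcal L_2}$ on an event $\mathcal A$, then every statistic $H\ge0$ satisfies
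$$
\mathbb E_1[H1_{\mathcal A}]\le C\sqrt{\mathbb E_0H\cdot\mathbb E_2H}. \tag{10}
$$

### F.1 Part (a)

Let $S\in\{0,1\}$, with $S=0$ whenever $\tilde Y=0$. Given $\tilde Y=1$, let $S=1$ with probability $1/2$ in group 0. In group 1 let this probability be $p_i=1/(1+e^{i\theta})$, where $\theta=n^{-1/2}$ and $i\in\{0,1,2\}$. Then $J=1/2$ and $\mathrm{Loss}^*_{2/3}\le(1-p_i)/3$.

Suppose the regret is at most $\varepsilon/3$ for all three values of $i$. Let $(\alpha,\beta)$ be the rates of the rule $T>2/3$, which are common to both groups. Then $\beta-2\alpha\ge p_i-\varepsilon$. In group 1, $\beta\le p_i+\alpha$. So $\alpha\le\varepsilon$ and $|\beta-p_i|\le\varepsilon$.

Let $H$ be the fitted probability of $T\le2/3$ at $(A,S)=(0,1)$. In group 0 we have $2\beta=1-\mathbb E_iH+\alpha$. Therefore $|\mathbb E_iH-\tanh(i\theta/2)|\le3\varepsilon$.

The three likelihoods have equally spaced natural parameters in a binomial family. So (10) holds on the whole sample space with $C=e^{n\theta^2/8}=e^{1/8}$. This gives
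$$
\tanh(\theta/2)-3\varepsilon\le e^{1/8}\sqrt{3\varepsilon(\theta+3\varepsilon)},
$$
which forces $\varepsilon\ge\theta/C$. ∎

### F.2 Part (b)

*The distributions.* Put $h=n^{-1/(L+2)}$, and let $o$ be the centre of the simplex. Choose $I\asymp h^{-(L-2)}$ points $s_1,\dots,s_I$ of the simplex with last coordinate $1/L$. Take them symmetric about $o$, within Euclidean distance $1/(2L)$ of $o$, and at least $h$ apart. All cells are equally likely. The base law in both groups is
$$
P_y(s_i)=Ls_{iy}/(2I),\qquad P_y(e_y)=1/2 .
$$
Under this law $S=\mathbb E[e_{\tilde Y}\mid W]$, and $G$ is symmetric with all eigenvalues at least $1/2$.

Put $\Gamma=1+3(\Lambda+2)/2$ and $\vartheta=h^2/(32\Gamma)$. For $\nu\in\{0,1,2\}^I$, change only the cell $(1,L)$, by moving mass $\nu_i\vartheta/(2I)$ from $e_L$ to each $s_i$. Then $u=\vartheta\sum_i\nu_i/(2I)$. The least singular value of $G$ is at least $1/4$ for large $n$.

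Suppose that $\mathrm{Risk}(T)-\mathrm{Risk}(S)\le\Lambda u+p\vartheta$ for every $\nu$, where $p\le1/4$ is a small constant. We derive a contradiction.

The excess risk differs from $\mathbb E\|T-S\|_2^2$ by the cross term $2\mathbb E\langle T-S,S-e_{\tilde Y}\rangle$. For any rule, this term vanishes when the new individual follows the base law. So under the perturbed law it is at most $2u$ in absolute value. Draw the $\nu_i$ independently, with probabilities $1-2p$, $p$ and $p$ for the values 0, 1 and 2. Averaging over $\nu$ gives
$$
\mathbb E\|T-S\|_2^2\le\Gamma p\vartheta. \tag{11}
$$

Let $\mathcal B_i$ be the open ball of radius $h/2$ about $s_i$. Let $H_i\in[0,2L]$ be the sum, over $a$ and $y$, of the fitted probability of $T\in\mathcal B_i$ at $(A,S)=(a,e_y)$. Put $x_j=\sum_i\mathbb E[H_i\mid\nu_i=j]$.

*Accuracy bounds $x_0$ and $x_2$ from above.* The balls are disjoint and lie at distance at least $1/3$ from the vertices. Each point $(a,e_y)$ has probability at least $1/(8L)$. So (11) gives $(1-2p)x_0+px_2\le72L\Gamma p\vartheta$. Thus
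$$
x_0\le144L\Gamma p\vartheta,\qquad x_2\le72L\Gamma\vartheta .
$$

*Exactness bounds $x_1$ from below.* Write $P_{a,y}$ for the law of $S$ in cell $(a,y)$, and put
$$
\Psi_a=P_{a,L}-(L-1)^{-1}\sum_{y<L}P_{a,y}.
$$
Then $\Psi_0(s_i)=0$ and $\Psi_1(s_i)=\nu_i\vartheta/(2I)\ge0$, while $|\Psi_a|\le1$ at the vertices. Let $\bar K_a$ be the fitted rule averaged over the training data under $\nu$. Exact fairness gives
$$
\sum_s\Psi_1(s)\bar K_1(\mathcal B_i\mid s)=\sum_s\Psi_0(s)\bar K_0(\mathcal B_i\mid s). \tag{12}
$$
Hence $\mathbb E_\nu H_i\ge\nu_i\vartheta\,\bar K_1(\mathcal B_i\mid s_i)/(2I)$.

Each point $(1,s_i)$ has probability at least $1/(4I)$. By (11),
$$
\frac1I\sum_i\mathbb E[1-\bar K_1(\mathcal B_i\mid s_i)\mid\nu_i=1]\le16\Gamma\vartheta/h^2=1/2 .
$$
It follows that $x_1\ge\vartheta/4$.

*Interpolation.* Fix $i$ and the other coordinates of $\nu$. Let $n_i$ count the training records of cell $(1,L)$ at $s_i$. The law of one record is affine in $\nu_i$. Comparing arithmetic and geometric means at $s_i$ and $e_L$ gives
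$$
\mathcal L_1/\sqrt{\mathcal L_0\mathcal L_2}\le\exp(\vartheta^2n_i+Cn\vartheta^2/I^2).
$$
Since $n\vartheta^2/I\lesssim1$, this ratio is bounded on the event $n_i\le3n/I$. That event fails with probability at most $e^{-n/I}$. Apply (10), average over the other coordinates, and sum over $i$ using Cauchy–Schwarz. We obtain
$$
\vartheta/4\le x_1\le C\sqrt{x_0x_2}+2LIe^{-n/I}\le C_L\Gamma\sqrt p\,\vartheta+o(\vartheta).
$$
This is false when $p$ is a sufficiently small constant and $n$ is large. So some $\nu$ has excess risk above $\Lambda u+p\vartheta$, and $\vartheta\asymp n^{-2/(L+2)}$. ∎

### F.3 Part (c)

Take distinct interior points $s_1,s_2$, symmetric about $o$, with last coordinate $1/L$. Let the cells be equally likely, and let $P_y(s_i)=Ls_{iy}/2$ in both groups. Then $u=0$, $G$ has rank at most two, and $\Psi_0=\Psi_1=0$.

Move a small mass $\varepsilon>0$ from $s_2$ to $s_1$ in cell $(1,L)$. Identity (12) holds for every set of scores, and it now gives $\bar K_1(\cdot\mid s_1)=\bar K_1(\cdot\mid s_2)$. Both sides are polynomials in $\varepsilon$, so the equality persists at $\varepsilon=0$. Thus $T$ is independent of $\tilde Y$ in group 1. By exact fairness it has the same law in every cell. Therefore $\mathrm{Risk}(T)\ge\mathrm{Risk}(o)=\mathrm{Risk}(S)+\|s_1-o\|_2^2$. ∎
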